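\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tS}{\tilde S_h}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Lower Bounds for Least Squares Preconditioning]
{Lower Bounds for Saddle Point Least Squares Preconditioning without Uniform Discrete Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that replacing the test inner product of a saddle point least squares method by a uniformly equivalent one can increase the number of Uzawa conjugate gradient steps needed for discretization accuracy from one to order $h^{-1}\log h^{-1}$. The example is the divergence on the two dimensional torus, with $\mathbb Q_k$ test spaces, $k\ge2$, their divergences as trial spaces, and zero initial guess. The loss occurs for every nonzero smooth solution, with suitably constructed preconditioners of condition number arbitrarily close to one. It matches the upper bound of Bacuta and Jacavage. For $k=1$ the sharp order is $h^{-1}$. We also prove that the BPX preconditioner needs at least $c/h$ steps in the worst case over $H^k$ solutions, for quartic Lagrange bases and for Bernstein bases of even degree $k\ge4$. The lower bounds apply to every iteration in the same Krylov spaces.
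\end{abstract}
\maketitle

\section{Introduction}

We study the cost of preconditioned iterations for the mixed problem: Given $f\in V^*$, find $p\in Q$ such that
\begin{equation}\label{problem}
b(v,p)=\langle f,v\rangle\quad\text{for all }v\in V.
\end{equation}
The solution does not depend on the inner product $a(\cdot,\cdot)$ of $V$. Bacuta and Jacavage \cite{BJ} use this freedom to remove the stiffness operator $A_h$ from the saddle point least squares discretization. They substitute a preconditioner $P_h$ for $A_h^{-1}$ in the Uzawa conjugate gradient (UCG) algorithm, and they bound the rate of the resulting PCG algorithm in terms of $\kappa(P_hA_h)$ and the discrete $\inf-\sup$ constant $m_h$. For their \emph{no projection} trial space, $m_h$ is always positive, but it may tend to zero with $h$.

There is reason to hope that a small $m_h$ does no harm. Uzawa iterations can converge without a discrete $\inf-\sup$ condition, since they approximate an iteration for the continuous problem \cite{BMN,B06,BM}. Thus, one may ask whether $m_h$ can be removed from the iteration count of \cite{BJ} when $p$ is smooth and only discretization accuracy is required.

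The goal of this paper is to show that this is impossible, even when it is possible for UCG. For the periodic divergence with $\mathbb Q_k$ elements, the no projection trial space, and zero initial guess, we obtain the following worst case numbers of steps for an error $O(h^k)$ with $p\in H^k$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$P_h$ & degree & steps\\ \hline
$A_h^{-1}$ & $k\ge1$ & $1$\\
worst with $\kappa(P_hA_h)\le\kappa_0$, any fixed $\kappa_0>1$ & $k=1$ & $\Theta(h^{-1})$\\
the same & $k\ge2$ & $\Theta(h^{-1}\log h^{-1})$\\
BPX, Lagrange basis & $k=4$ & at least $c/h$\\
BPX, Bernstein basis & $k\ge4$ even & at least $c/h$
\end{tabular}
\end{center}
In the second and third rows the lower bound holds for each fixed $p\ne0$, with preconditioners constructed from $p$. The fourth row concerns the preconditioner proposed in \cite[Section 3.3]{BJ}. In the last two rows, $o(1/h)$ steps are also insufficient for a fixed generic $p\in H^k$. Behind the second row is an abstract estimate: a preconditioner with $\kappa(P_hA_h)=1+\epsilon$ adds a term of order $\epsilon/j$ to the error bound for step $j$, and this term cannot be improved independently of $m_h$.

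Inexact Uzawa algorithms \cite{EG,BPV,B06} keep $A_h$ in the residual, and our lower bounds do not apply to them. Minimal residual methods that replace the inner product, as \cite{BJ} does, are analyzed under uniform stability in \cite{MSS}. Lower bounds for Krylov methods with unfavorable spectra and right hand sides are classical \cite{Gr,Nem}, and we use their Chebyshev construction. It is also known in regularization theory that norm equivalence transfers source conditions only in a limited range \cite{EHN}. The locking of $\mathbb Q_k$ elements is studied in \cite{BS}. To our knowledge, no earlier result separates the exact and the uniformly preconditioned algorithms on the same finite element problem with smooth data.

Section 2 describes the discretization and the solvers. Section 3 contains the abstract upper and lower bounds. We apply them to $\mathbb Q_k$ elements in Section 4, and we treat BPX in Section 5.

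\section{Abstract Saddle Point Least Squares Setting}

\subsection{Notation and the discrete problem}
Let $V$ and $Q$ be real Hilbert spaces with norms $|\cdot|=a(\cdot,\cdot)^{1/2}$ and $\|\cdot\|=(\cdot,\cdot)^{1/2}$. The form $b$ has $\inf-\sup$ constant $m>0$ and continuity constant $M$, and we assume that \eqref{problem} has a solution $p$. For a finite dimensional $V_h\subset V$, define $A_h:V_h\to V_h^*$, $B_h:V_h\to Q$, and $B_h^*:Q\to V_h^*$ by
\[
\langle A_hu,v\rangle=a(u,v),\qquad (B_hv,q)=b(v,q)=\langle B_h^*q,v\rangle .
\]
The Hilbert transpose of $B_h$ is $B_h^T=A_h^{-1}B_h^*$, and $f_h:=f|_{V_h}=B_h^*p$. Throughout, the trial space is the no projection space $\M_h=B_hV_h$. The discrete solution $p_h$ is then the orthogonal projection of $p$ onto $\M_h$ \cite[Section 4.1]{BJ}.

A preconditioner is a symmetric positive definite map $P_h:V_h^*\to V_h$. Let $m_1^2\le m_2^2$ be the extreme eigenvalues of $P_hA_h$, so that $\kappa(P_hA_h)=m_2^2/m_1^2$. We regard the Schur complements
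\[
S_h=B_hA_h^{-1}B_h^*,\qquad \tS=B_hP_hB_h^*
\]
as operators on $Q$, with kernel $\M_h^\perp$. The square roots of the positive eigenvalues of $S_h$ will be called \emph{singular values}. The smallest is $m_h$.

\subsection{The Uzawa CG iterative solvers}
The PCG algorithm \cite[Algorithm 3.4]{BJ} is the conjugate gradient method for $\tS p_h=B_hP_hf_h=\tS p$ on $\M_h$. UCG is the case $P_h=A_h^{-1}$. We always take $p_0=0$ and assume exact arithmetic. By \cite[Theorem 3.6 and Proposition 3.7]{BJ}, the iterates satisfy
\begin{equation}\label{BJrate}
\|p_h-p_j\|\le2\Gamma\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^j\|p\|,\qquad \Gamma=\frac{M}{m_h}\frac{m_2}{m_1}.
\end{equation}
They belong to $\mathcal K_j=\operatorname{span}\{\tS p,\dots,\tS^jp\}$. So does every element of $Q$ obtained from $f_h$ by linear combinations, actions of $B_h$ and $B_h^*$, and $j$ actions of $P_h$. Let $\mathcal R_j$ be the set of real polynomials $r$ of degree at most $j$ with $r(0)=1$. Our lower bounds concern
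\[
\E_j(p):=\operatorname{dist}(p,\mathcal K_j)=\min_{r\in\mathcal R_j}\|r(\tS)p\|\le\|p-p_j\|,
\]
which is nonincreasing in $j$. For upper bounds we use a known comparison between CG and SYMMLQ, see \cite{EOS}.

\begin{lemma}\label{flat}
If $r\in\mathcal R_{j+1}$ and $r'(0)=0$, then $\|p-p_j\|\le\|r(\tS)p\|$.
\end{lemma}
\begin{proof}
The CG step lengths are positive, and the search directions have nonnegative mutual inner products \cite[Section 5]{HS}. Hence $(p-p_j,p_j)=(p_h-p_j,p_j)\ge0$. Since $p-p_j\perp\tS\mathcal K_j$, we get
$\|p-p_j\|^2\le(p-p_j,p)=(p-p_j,r(\tS)p)$.
\end{proof}

\section{Limits of preconditioning techniques}

\subsection{An estimate that does not involve $m_h$}
For $0<\tau\le M$, let $\varepsilon_h(p,\tau)$ be the norm of the spectral component of $p$ that corresponds to the eigenvalues of $S_h$ in $[0,\tau^2)$. For $\tau<m$ this is a discretization error. Indeed, if $S\ge m^2I$ is the continuous Schur complement, then iterating $p=S_hS^{-1}p+(S-S_h)S^{-1}p$ gives
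\[
\varepsilon_h(p,\tau)\le\sum_{i\ge0}\tau^{2i}\|(S-S_h)S^{-i-1}p\|,
\]
and each norm on the right is at most $M$ times a Galerkin error for $a(\cdot,\cdot)$.

\begin{theorem}\label{upper}
Let $\delta=m_2/m_1-m_1/m_2$. For $n\ge1$ and $j\ge4n-1$,
\[
\|p-p_j\|\le3\varepsilon_h(p,\tau)+3\Big[\Big(1-\frac{\tau^2}{M^2}\Big)^n+\frac{M^2}{\tau^2}\,\frac{\delta}{2n+1}\Big]\|p\|.
\]
\end{theorem}
\begin{proof}
Scaling $P_h$ does not change $p_j$, so assume $m_2=1$. Put $H=P_hA_h$, $G=I-S_h/M^2$, and $\tilde G=I-\tS/M^2$. Then $0\le G,\tilde G\le I$ and
\[
\tilde G-G=M^{-2}B_hH^{1/2}(H^{-1/2}-H^{1/2})B_h^T,\qquad\|H^{-1/2}-H^{1/2}\|=\delta .
\]
With $T_n$ the Chebyshev polynomials, define $F\in\mathcal R_n$ by
\[
F(s^2)=(-1)^n\frac{M\,T_{2n+1}(s/M)}{(2n+1)s}.
\]
For $0\le s\le M$ we have $|F(s^2)|\le1$ and $s|F(s^2)|\le M/(2n+1)$. Thus $\|F(\tS)B_hH^{1/2}\|\le M/(2n+1)$. Let $p'$ be the spectral component of $p$ for $S_h$ in $[\tau^2,M^2]$, and let $\rho=1-\tau^2/M^2$. From
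\[
\tilde G^np'=G^np'+\sum_{i<n}\tilde G^{n-1-i}(\tilde G-G)G^ip',\qquad\|G^ip'\|\le\rho^i\|p\|,
\]
we obtain, for $r(\lambda)=F(\lambda)(1-\lambda/M^2)^n$,
\[
\|r(\tS)p\|\le\varepsilon_h(p,\tau)+\Big[\rho^n+\frac{\delta}{(2n+1)(1-\rho)}\Big]\|p\|.
\]
Apply Lemma \ref{flat} to $r(2-r)\in\mathcal R_{4n}$, and use $|r|\le1$ on $[0,M^2]$.
\end{proof}

For $\delta=0$, the bound decreases geometrically to the level of the discretization error. We show next that the slow term present for $\delta>0$ is attained.

\subsection{The lower bound}
Given $0<\sigma\le M$, $\eta>0$, and an integer $n_0$, we consider the condition
\begin{equation}\label{dense}
\begin{gathered}
\text{each open subinterval of $(0,\sigma)$ of length $\eta$ contains}\\
\text{at least $n_0$ singular values, counted with multiplicity.}
\end{gathered}
\end{equation}

\begin{theorem}\label{lower}
Assume \eqref{dense}, and let $p\neq0$ satisfy $\varepsilon_h(p,\sigma)\le\|p\|/\sqrt2$. Suppose that
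\[
0<\epsilon\le\tfrac12,\qquad 2\eta/\epsilon\le t\le\sigma/2,\qquad j\ge1,\qquad 1+3j\sqrt{\eta/\sigma}\le n_0 .
\]
Then there is a preconditioner with $(1-\epsilon)^2\le m_1\le m_2\le(1+\epsilon)^2$ for which
\begin{equation}\label{low1}
\E_j(p)\ge\frac{\epsilon t}{2M}\Big(\frac{\sigma-t}{\sigma+t}\Big)^j\|p\|.
\end{equation}
In particular, if $j\le\epsilon\sigma/(4\eta)$, the choice $t=\sigma/(2j)$ gives
\begin{equation}\label{low2}
\E_j(p)\ge\frac{\sigma}{12M}\,\frac{\epsilon}{j}\,\|p\|.
\end{equation}
\end{theorem}
\begin{proof}
We write $\|q\|_X=(Xq,q)^{1/2}$.

\emph{Step 1: moving eigenvalues.} Let $\lambda_0,\dots,\lambda_j$ be the Chebyshev extreme points of $[t^2,\sigma^2]$. Divide $[t,\sigma]$ into intervals with lengths in $[\eta,2\eta]$. If $\sqrt{\lambda_i}$ and $\sqrt{\lambda_{i+d}}$ lie in the same interval, then
\[
\frac{3\sigma^2}{8}\,\frac{2d^2}{j^2}\le|\lambda_{i+d}-\lambda_i|\le4\eta\sigma .
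\]
So each interval contains at most $n_0$ of the numbers $\sqrt{\lambda_i}$. By \eqref{dense}, there are orthonormal eigenvectors $q_i$ of $S_h$ whose singular values $s_i\in(t,\sigma)$ satisfy $|\sqrt{\lambda_i}-s_i|\le2\eta\le\epsilon s_i$. Choose their signs so that $(p,q_i)\ge0$. Let $S'$ agree with $S_h$ on the orthogonal complement of these vectors, and set $S'q_i=\lambda_iq_i$. Then $\|S'\|\le M^2$, and $\|q\|_{S'}$ lies between $(1\pm\epsilon)\|q\|_{S_h}$.

Lagrange interpolation gives $1=\sum_ic_ir(\lambda_i)$ for $r\in\mathcal R_j$. The $c_i$ alternate in sign, so
\[
\Lambda:=\sum_i|c_i|=T_j\Big(\frac{\sigma^2+t^2}{\sigma^2-t^2}\Big)\le\Big(\frac{\sigma+t}{\sigma-t}\Big)^j .
\]
By the Cauchy--Schwarz inequality, the unit vector $z=\sum_i(|c_i|/\Lambda)^{1/2}q_i$ satisfies $\|r(S')z\|\ge1/\Lambda$ for all $r\in\mathcal R_j$.

\emph{Step 2: rotating the solution.} Write $p=p'+p''$, where $p''$ is the spectral component for $S_h$ in $[0,\sigma^2)$, and put $e=p'/\|p'\|$. Let $U$ rotate $e$ towards $z$ by the angle $\varphi=\epsilon t/M\le1/4$, and fix $\{e,z\}^\perp$. Both $e$ and $z$ lie in the spectral subspace on which $S'\ge t^2$. Hence
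\[
\|(U-I)q\|_{S'}\le M\varphi\,t^{-1}\|q\|_{S'}=\epsilon\|q\|_{S'} .
\]
For $S''=U^TS'U$, it follows that $\|q\|_{S''}$ lies between $(1\pm\epsilon)^2\|q\|_{S_h}$.

The component of $Up$ for $S_h$ in $[0,\sigma^2)$ is $p''+\alpha z$, where
\[
\alpha=\|p'\|\sin\varphi-(1-\cos\varphi)(p'',z)\ge\varphi\|p\|/2 .
\]
Here we used $\|p''\|\le\|p\|/\sqrt2\le\|p'\|$. The choice of signs gives $(Up,q_i)\ge\alpha(z,q_i)$. Therefore,
\[
\|r(S'')p\|=\|r(S')Up\|\ge\alpha\|r(S')z\|\ge\alpha/\Lambda\quad\text{for all }r\in\mathcal R_j .
\]

\emph{Step 3: the preconditioner.} Take inverses on $\M_h$, and set $W=S_h^{-1/2}B_h$, so that $WW^T=I$ on $\M_h$. Define
\[
P_h=\big(W^TS_h^{-1/2}S''S_h^{-1/2}W+I-W^TW\big)A_h^{-1}.
\]
This map is symmetric, the spectrum of $P_hA_h$ lies in $[(1-\epsilon)^4,(1+\epsilon)^4]$, and $\tS=S''$. This proves \eqref{low1}. For \eqref{low2}, use $\big(\frac{2j-1}{2j+1}\big)^j\ge\frac13$.
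\end{proof}

\section{Discrete spaces that attain the bounds}\label{sec:Qk}

Let $\Omega=\R^2/\Z^2$, $V=H^1(\Omega)^2/\R^2$, $Q=L^2_0(\Omega)$, and
\[
a(u,v)=(\nabla u,\nabla v),\qquad b(v,q)=(\dv v,q).
\]
Put $H^k_*=H^k(\Omega)\cap Q$, with norm $\|\cdot\|_k$. Let $V_h$ consist of the continuous fields that have degree at most $k$ in each variable on the uniform square mesh of size $h=2^{-J}$. Then $\M_h=\dv V_h$. The constants $c,C>0$ below do not depend on $h$ or $j$.

The Riesz representer of $b(\cdot,p)$ is $\nabla\Delta^{-1}p$. Hence $S=I$ and $m=M=1$, and C\'ea's lemma gives
\begin{equation}\label{cea}
\|p-p_h\|\le\|(I-S_h)p\|\le Ch^k\|p\|_k,\qquad\varepsilon_h(p,\tfrac12)\le\tfrac43\|(I-S_h)p\|.
\end{equation}

\subsection{The singular values}
Rescale the mesh to unit size, with reference cell $K=[-\frac12,\frac12]^2$. For $\theta\in\R^2$, consider the complex finite element fields with $v(\cdot+n)=e^{i\theta\cdot n}v$ for $n\in\Z^2$. We identify such a field with its coefficients at the nodes in $[-\frac12,\frac12)^2$. Let $B_\theta$ map these coefficients to $\dv v|_K\in\mathbb Q_k$, and let $A_\theta$ be the stiffness matrix on $K$. Both are trigonometric polynomials in $\theta$, and $A_\theta$ is positive definite for $0<\theta_2<2\pi$. The discrete Fourier transform splits $S_h$ into blocks indexed by $\theta\in2\pi h\Z^2$ modulo $2\pi$. For $\theta_2\ne0$ the block is $B_\theta A_\theta^{-1}B_\theta^*$.

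Let $L_n$ be the orthonormal Legendre polynomials on $[-\frac12,\frac12]$, and write $L=L_k(y)$.

\begin{lemma}\label{rank}
For each $\theta_2\in(0,2\pi)$, there is $\theta_1$ with $\rank B_{(\theta_1,\theta_2)}>\rank B_{(0,\theta_2)}$.
\end{lemma}
\begin{proof}
Choose a polynomial $G$ of exact degree $k$ with $G(\frac12)=e^{i\theta_2}G(-\frac12)$. If $\theta_1\notin2\pi\Z$, then $G(y)$ is in the range of $B_\theta$: it is the divergence of $((x+x_0)G(y),0)$, where $x_0+\frac12=e^{i\theta_1}(x_0-\frac12)$. If $\theta_1=0$, the range is orthogonal to $L$, because $v_1$ is periodic in $x$ and $\partial_yv_2$ has degree less than $k$ in $y$. Since $(G,L)\ne0$, the range is discontinuous at $\theta_1=0$. So the rank is not locally constant there, and by lower semicontinuity it takes a larger value nearby.
\end{proof}

\begin{lemma}\label{spectrum}
For $k\ge1$ and small $h$, condition \eqref{dense} holds with a fixed $\sigma\le\frac12$, $\eta=Ch$, and $n_0\ge c/h$. For $k\ge2$, we also have $m_h\ge ch$.
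\end{lemma}
\begin{proof}
Let $i-1$ be the maximum of $\rank B_{(0,\theta_2)}$ over $0<\theta_2<2\pi$. Let $s(\theta)$ be the $i$th largest singular value of $B_\theta A_\theta^{-1/2}$, so that $s(0,\theta_2)=0$. By Lemma \ref{rank} and continuity, there are $\theta_1^*$, $\sigma\in(0,\frac12]$, and a compact interval $I\subset(0,2\pi)$ of positive length such that $s(\theta_1^*,\theta_2)\ge\sigma$ for $\theta_2\in I$. The function $s$ is Lipschitz on $\R\times I$. Hence, for each of the at least $c/h$ grid values $\theta_2\in I$, the values of $s(\cdot,\theta_2)$ on the grid meet every open subinterval of $(0,\sigma)$ of length $Ch$.

Now let $k\ge2$. In one variable, let $X$ be the continuous periodic piecewise polynomials of degree $k$, let $Y$ be the piecewise polynomials of degree $k-1$, and let $Z=X\cap Y$. We use two operators on piecewise polynomials of degree $k$, both uniformly bounded in $L^2$. The operator $R_1$ replaces $L_k$ in each cell by the multiple of $L_{k-2}$ with the same end values. The operator $R_2$ averages the one sided values at the mesh points by adding a piecewise linear function. Then $R_1$ projects onto $Y$, $R_2$ projects onto $X$, and $R_1X,R_2Y\subset Z$.

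For $q=\dv v\in\M_h$, put $q_1=(R_1\otimes R_2)q$ and $q_2=q-q_1$. With $g=(R_1\otimes R_2)\partial_yv_2\in Z\otimes Z$, we have
\[
q_1=\partial_xv_1+g\in Y\otimes X,\qquad q_2=\partial_yv_2-g\in X\otimes Y .
\]
The means $\bar q_1(y)=\int q_1\,dx$ and $\bar q_2(x)=\int q_2\,dy$ belong to $Z$. Subtract $\bar q_1(y)-\bar q_2(x)+\int\bar q_2$ from $q_1$ and add it to $q_2$. The new functions have zero mean in $x$ and in $y$, respectively. Integrating them in these variables gives $w\in V_h$ with $\dv w=q$ and $\|w\|_{L^2}\le C\|q\|$. By the inverse inequality, $|w|\le Ch^{-1}\|q\|$.
\end{proof}

\subsection{The number of iterations}
Set $j_h=h^{-1}$ for $k=1$, and $j_h=h^{-1}\log h^{-1}$ for $k\ge2$.

\begin{theorem}\label{main}
Let $k\ge1$, $\kappa_0>1$, and $0\ne p\in H^k_*$.
\begin{enumerate}
\item[(i)] The first UCG iterate satisfies $\|p-p_1\|\le Ch^k\|p\|_k$.
\item[(ii)] There is $C=C(k,\kappa_0)$ such that, whenever $\kappa(P_hA_h)\le\kappa_0$, the PCG iterates satisfy $\|p-p_j\|\le Ch^k\|p\|_k$ for $j\ge Cj_h$.
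\item[(iii)] For every $C_0>0$, there are $c>0$ and preconditioners with $\kappa(P_hA_h)\le\kappa_0$, depending on $p$, such that for all small $h$
\[
\E_j(p)>C_0h^k\quad\text{for all }j\le cj_h .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), use Lemma \ref{flat} with $r=1-\lambda^2$, and \eqref{cea}. For (ii), use \eqref{cea} together with Theorem \ref{upper} if $k=1$, and with \eqref{BJrate} and $m_h\ge ch$ if $k\ge2$.

For (iii), fix $\epsilon\le\frac12$ with $(1+\epsilon)^4\le\kappa_0(1-\epsilon)^4$. It suffices to treat $j=\lfloor cj_h\rfloor$. By Lemma \ref{spectrum} and \eqref{cea}, the hypotheses of Theorem \ref{lower} on $p$ and $n_0$ hold for small $h$, since $j\sqrt\eta=O(h^{-1/2}\log h^{-1})$. If $k=1$ and $c$ is small, \eqref{low2} applies and gives $\E_j(p)\ge\epsilon\sigma h\|p\|/(12c)>C_0h$. If $k\ge2$, take $t=2\eta/\epsilon$ in \eqref{low1}. For small $c$,
\[
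\E_j(p)\ge\eta\,e^{-3jt/\sigma}\|p\|\ge\eta h^{1/2}\|p\|,
\]
which exceeds $C_0h^k$ for small $h$.
\end{proof}

\begin{remark}\label{remedy}
The loss comes from discarding $A_h$. Apply CG with any uniform preconditioner to $A_hw_h=f_h$. After $O(\log h^{-1})$ actions of $P_h$ and $A_h$, the iterate $w$ satisfies $|w-w_h|\le h^k\|p\|$. Since $\dv w_h=S_hp$, we get $\|p-\dv w\|\le Ch^k\|p\|_k$.
\end{remark}

\section{A lower bound for the BPX preconditioner}

We keep the setting of Section \ref{sec:Qk}. Consider the nested sequence formed by the bilinear fields on the meshes of sizes $2^{-1},\dots,2^{-J}$, followed by $V_h$. Let
\[
P_hg=\sum_\phi\frac{\langle g,\phi\rangle}{d_\phi}\,\phi ,
\]
where $\phi$ runs over the componentwise basis functions of all levels. The bilinear levels carry their nodal bases. We treat two choices.
\begin{enumerate}
\item[(L)] $k=4$, $V_h$ has the equispaced Lagrange basis, and $d_\phi=a(\phi,\phi)$. This is the formula of \cite[Section 3.3]{BJ}.
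\item[(B)] $k\ge4$ is even, $V_h$ has the Bernstein basis, and $d_\phi=1$. This is the two dimensional scaling of \cite{BPX}.
\end{enumerate}
In both cases $m_1$ and $m_2$ are bounded above and below independently of $h$. For the bilinear levels this is the classical theory \cite{Zh,Os}, and the last level is included by splitting off the bilinear interpolant. We use only the consequence $\|\tS\|\le C$.

\begin{theorem}\label{bpx}
In cases {\rm(L)} and {\rm(B)}, there are $c,h_0>0$, depending only on $k$, with the following property. For $h\le h_0$, $1\le j\le(2\pi h)^{-1}$, $g\in H^k_*$, and $\epsilon>0$, there is $p\in H_*^k$ with
\begin{equation}\label{bpxlow}
\|p-g\|_k\le\epsilon,\qquad\E_j(p)\ge c\,\epsilon\,\frac{h^k}{(jh)^2}.
\end{equation}
Moreover, given integers $1\le j(h)=o(1/h)$, the set of $p$ with
\[
\limsup_{h\to0}h^{-k}\E_{j(h)}(p)=\infty
\]
is residual in $H^k_*$.
\end{theorem}

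Taking $g=0$ shows that an error $C_0h^k$ on the unit ball of $H^k_*$ requires at least $c(C_0)/h$ steps. The proof has two parts. First, a smooth function has a component of size at least $ch^2$ on eigenvalues of $\tS$ of size $O(h^2)$. Second, a polynomial of low degree that removes this component is large elsewhere on the spectrum.

\subsection{A cell problem}
In this subsection and the next, $B_\theta$ means $B_{(\theta,0)}$, restricted to fields with $v_1$ even and $v_2$ odd in $y$. Coefficients refer to the basis chosen for $V_h$, with inner product $d(v,v')=\sum_\phi d_\phi v_\phi\overline{v'_\phi}$. For a polynomial $G(y)$, put
\[
\ell_G(v)=\int_{-1/2}^{1/2}v_1(-\tfrac12,y)\,G(y)\,dy .
\]
As a function of the coefficients, $\ell_G$ does not depend on $\theta$. Define the real field $z\in\ker B_0$ by
\[
d(v,z)=\ell_L(v)\quad\text{for all }v\in\ker B_0 .
\]
Finally, let $w=(\frac12(x^2-\frac14),0)$, $\gamma=\ell_1(z)$, and $\beta=d(z,w)$.

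\begin{lemma}\label{cell}
In both cases, $\gamma\ne0$ and $\beta\gamma\ge0$.
\end{lemma}
\begin{proof}
\emph{Case} (B). Let $\psi_0,\dots,\psi_{k-1}$ be the periodic Bernstein basis in one variable, with $\psi_0=(\frac12+y)^k+(\frac12-y)^k$. Put $z'=\big(k^{-1}\sum_n(L,\psi_n)\psi_n(y),0\big)$. For a periodic field $v$, expand $\int v_1L\,dy=\sum_iF_i\psi_i(x)$. Since $\sum_i\psi_i=1$, we have $d(v,z')=k^{-1}\sum_iF_i$. If $\dv v=0$, then $\int v_1L\,dy$ is constant, so every $F_i$ equals $\ell_L(v)$. Hence $z=z'$. For $v=w$ all $F_i$ vanish, so $\beta=0$. Also $\int\psi_0=2/(k+1)$, the other $\psi_n$ have integral $1/(k+1)$, and $\sum_n(L,\psi_n)=0$. Thus $\gamma=(L,\psi_0)/(k(k+1))$. This is nonzero because $k$ is even, so that $\psi_0$ has exact degree $k$.

\emph{Case} (L). Use the coordinates $\xi=2x$ and $\chi=2y$. By uniqueness, $z$ is invariant under $(v_1,v_2)(x,y)\mapsto(v_1,-v_2)(-x,y)$. So $z_2$ is odd in both variables and vanishes on $\partial K$. It follows that
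\[
z=\big(g(\chi)+\alpha X(\xi)Y'(\chi),\,-\alpha X'(\xi)Y(\chi)\big),\quad X=(1-\xi^2)^2,\quad Y=\chi^3-\chi,
\]
with $g$ an even quartic. Index the classes of nodes $|\xi|=1,\frac12,0$ by $0,1,2$, and likewise for $\chi$. In one variable, the diagonal stiffness and mass entries, summed over each class, are $\frac2{189}\mathsf k$ and $\frac4{2835}\mathsf m$, where
\[
\mathsf k=(985,3328,2232),\qquad\mathsf m=(73,448,234).
\]
Up to a common positive factor, the total weight of the class $(i,n)$ is therefore $W_{in}=\mathsf k_i\mathsf m_n+\mathsf m_i\mathsf k_n$. Also, $\ell_L(z)$ is a positive multiple of the fourth difference $\sum_nl_ng_n$, with $l=(1,-4,3)$. We drop these positive factors, since they do not affect signs. We have $(X_i)=(0,\frac9{16},1)$ and $(Y'_n)=(2,-\frac14,-1)$, and
\[
\begin{array}{l|rrr}
&n=0&n=1&n=2\\ \hline
s_n=\sum_iW_{in}&1221460&5444800&3216690\\
t_n=\sum_iW_{in}X_i&778302&3456000&2045088\\
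u_n=\sum_iW_{in}\xi_i^2&314866&1429696&838098\\
W_{1n}&684224&2981888&1778688
\end{array}
\]
The equations for $z$ are
\begin{gather*}
s_ng_n+\alpha t_nY'_n=l_n\qquad(n=0,1,2),\\
\sum_nt_nY_n'g_n+\alpha\Big(\sum_{i,n}W_{in}X_i^2(Y_n')^2+\tfrac{81}{256}W_{11}\Big)=0 .
\end{gather*}
Eliminate the $g_n$, and use $t_n^2\le s_n\sum_iW_{in}X_i^2$. This gives
\[
|\alpha|\le\frac{|\sum_nl_nY'_nt_n/s_n|}{\frac{81}{256}W_{11}}=\frac{0.00179\ldots}{943488}<2\cdot10^{-9},
\]
and so $|g_n-l_n/s_n|<3\cdot10^{-9}$. By Boole's rule, $\gamma$ has the sign of $(7g_0+32g_1+6g_2)/45$. With $l_n/s_n$ in place of $g_n$, this number is $-2.70\ldots\times10^{-7}$. Hence $\gamma<0$. Since $\sum_nl_n=0$, the sign of $\beta$ is that of
\[
\sum_n\frac{l_nu_n}{s_n}+\alpha\sum_nY_n'\Big(\frac9{64}W_{1n}-\frac{t_nu_n}{s_n}\Big).
\]
The first sum is $-0.0109\ldots$, and the second sum lies between $0$ and $2\cdot10^5$. Hence $\beta<0$.
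\end{proof}

\subsection{Smooth functions excite small eigenvalues}

\begin{lemma}\label{excite}
There are $c,C_1>0$ with the following property. If $h$ is small and $E$ is the spectral projector of $\tS$ for $[0,C_1h^2]$, then $\|Ep^0\|\ge ch^2$ for $p^0=\cos2\pi x$ or for $p^0=\sin2\pi x$.
\end{lemma}
\begin{proof}
\emph{Step 1: an expansion on the cell.} The fields under consideration satisfy
\[
v_1=\sum_{n=0,2,\dots,k}F_n(x)L_n(y),\qquad\partial_yv_2=\sum_{n=2,4,\dots,k-2}H_n(x)L_n(y),
\]
where $F_n,H_n$ are arbitrary polynomials of degree at most $k$ that obey the boundary condition in $x$. So $\ran B_\theta$ is contained in the space $\mathcal W$ of polynomials in $\mathbb Q_k$ that are even in $y$ and whose coefficients of $1$ and $L$ have degree less than $k$ in $x$. Moreover, $\ran B_0$ is exactly the orthogonal complement of $\{1,L\}$ in $\mathcal W$.

Let $B_\theta^\dagger$ be the adjoint with respect to $d$ and $L^2(K)$, and put $\omega=e^{-i\theta}-1$. Integration in $x$ gives
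\begin{equation}\label{flux}
(B_\theta v,G)_K=\bar\omega\,\ell_G(v)\quad\text{for }G=1,L .
\end{equation}
In particular, $B_\theta^\dagger L=\omega z_L$, where $z_L$ is the representer of $\ell_L$ with respect to $d$. Since $z-z_L$ is orthogonal to $\ker B_0$, there is a real $\zeta_1\in\ran B_0$ with $z_L+B_0^\dagger\zeta_1=z$. Then $B_\theta^\dagger(L+\omega\zeta_1)=\omega z+O(\theta^2)$, and $B_0z=0$ implies $B_\theta B_\theta^\dagger(L+\omega\zeta_1)=O(\theta^2)$.

The operator $B_0B_0^\dagger$ is invertible on $\ran B_0$. We can therefore choose $\zeta_2\in\ran B_0$ of size $O(\theta^2)$ so that, for $\zeta=L+\omega\zeta_1+\zeta_2$, the component of $B_\theta B_\theta^\dagger\zeta$ in $\ran B_0$ is $O(\theta^3)$. By \eqref{flux}, its components along $G=1,L$ are $\theta^2\ell_G(z)+O(\theta^3)$. With $\mu_0=\ell_L(z)=d(z,z)\ge0$, we conclude that
\begin{equation}\label{quasi1}
B_\theta B_\theta^\dagger\zeta=\theta^2\big(\mu_0\zeta+\gamma e^{i\theta x}\big)+O(\theta^3).
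\end{equation}
Note that $\zeta$ has mean zero on $K$. Since $B_0w=x$ and $\ell_L(w)=0$, we have $(\zeta_1,x)_K=d(z-z_L,w)=\beta$. Thus
\begin{equation}\label{quasi2}
(\zeta,e^{i\theta x})_K=-i\theta\omega\,(\zeta_1,x)_K+O(\theta^3)=-\beta\theta^2+O(\theta^3).
\end{equation}

\emph{Step 2: passing to the torus.} Take $\theta=2\pi h$, and extend $\zeta$ to $\Omega$ with the Bloch frequency $(\theta,0)$. Then $\|\zeta\|=1+O(h)$. The extension of $e^{i\theta x}$ is a unimodular multiple $p^0$ of $e^{2\pi ix}$.

The function $\zeta$ is $h$-periodic in $y$ and has zero cell means. The translates in $y$ of a hat function sum to one. It follows that $b(v,\zeta)=0$ for every bilinear field $v$ on the mesh of size $h$. So only the last level contributes to $\tS\zeta$. Its basis and weights are symmetric under reflection in $y$, and it acts on $\zeta$ as $B_\theta B_\theta^\dagger$. With $\mu=\mu_0\theta^2$, \eqref{quasi1} and \eqref{quasi2} become
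\[
(\tS-\mu)\zeta=\gamma\theta^2p^0+\varrho,\qquad\|\varrho\|\le C\theta^3,\qquad(\zeta,p^0)=-\beta\theta^2+O(\theta^3).
\]

\emph{Step 3: the spectral estimate.} Let $E$ be the projector for $[0,\mu+\Lambda\theta^2]$, with $\Lambda>0$ to be fixed. We may assume $\|Ep^0\|\le\frac12$. Put $q=(\tS-\mu)^{-1}(I-E)p^0$ and $\mathcal I=(q,p^0)$. Since $\|\tS\|\le C$, we have $\mathcal I\ge c_0>0$, with $c_0$ independent of $h$ and $\Lambda$. Also $\|q\|^2\le\mathcal I/(\Lambda\theta^2)$. Now
\[
(\zeta,Ep^0)=(\zeta,p^0)-((\tS-\mu)\zeta,q)=-\theta^2(\beta+\gamma\mathcal I)-(\varrho,q)+O(\theta^3).
\]
By Lemma \ref{cell},
\[
|(\zeta,Ep^0)|\ge\theta^2\big(|\gamma|\mathcal I-C\sqrt{\mathcal I/\Lambda}-C\theta\big)\ge\tfrac12|\gamma|c_0\theta^2
\]
if $\Lambda$ is a large constant and $h$ is small. Take real and imaginary parts.
\end{proof}

\subsection{Polynomials on the spectrum}
Let $Y_h\subset Q$ be the space of discontinuous piecewise $\mathbb Q_k$ functions of mean zero. The orthogonal projector $\Pi_h$ onto $Y_h$ commutes with $\tS$. Let $\Sigma$ be the set of eigenvalues of $\tS|_{Y_h}$.

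\begin{lemma}\label{poly}
There is $C>0$ such that, for small $h$ and $1\le j\le(2\pi h)^{-1}$, some probability measure $\nu$ on $\Sigma$ satisfies
\[
\max_{0\le\lambda\le C_1h^2}|r(\lambda)-1|\le C(jh)^2\|r\|_{L^2(\nu)}\quad\text{for all }r\in\mathcal R_j .
\]
\end{lemma}
\begin{proof}
Suppose that $q$ changes sign under translation by $h$ in $y$. A hat function on the mesh of size $2h$ has the fine coefficients $(\frac12,1,\frac12)$ in $y$, whose alternating sum is zero. So $b(v,q)=0$ for all bilinear $v$ on that mesh, and only the two finest levels contribute to $\tS q$.

Consequently, the Fourier spaces with $\theta=(\theta_1,\pi)$ are invariant under $\tS$. The corresponding blocks are $T(\theta_1)=B_\theta P_\theta B_\theta^*$, where $P_\theta$ is positive definite and independent of $h$. The Hermitian matrix $T(\theta_1)$ is a trigonometric polynomial of degree at most one, because these two levels couple only adjacent cells. By Lemma \ref{rank}, one of its ordered eigenvalues vanishes at $\theta_1=0$ without vanishing identically. By continuity, this eigenvalue takes all values in some interval $[0,\lambda_*]$, $\lambda_*>0$.

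Let $r$ be any polynomial of degree at most $j$. Bernstein's inequality bounds the derivative of $r(T(\theta_1))$ by $j\max_{\theta_1}\|r(T(\theta_1))\|$. Each $\theta_1$ is within $\pi h\le1/(2j)$ of the grid $2\pi h\Z$. Hence $\max_{[0,\lambda_*]}|r|\le2\max_\Sigma|r|$. By Markov's inequality, applied $n$ times,
\[
|r^{(n)}(0)|\le2(2j^2/\lambda_*)^n\max_\Sigma|r| .
\]
By the Hahn--Banach theorem, there is a probability measure $\nu_n$ on $\Sigma$ such that the same inequality holds for all such $r$ with $\int|r|\,d\nu_n$ in place of the maximum. For $\nu=\sum_{n\ge1}2^{-n}\nu_n$, we get $|r^{(n)}(0)|\le2(4j^2/\lambda_*)^n\|r\|_{L^2(\nu)}$. Taylor's formula then gives
\[
|r(\lambda)-r(0)|\le2\big(e^{4j^2\lambda/\lambda_*}-1\big)\|r\|_{L^2(\nu)}\qquad(\lambda\ge0),
\]
and the claim follows since $jh\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bpx}]
Let $p^0$ and $E$ be as in Lemma \ref{excite}. Since $\|p^0-\Pi_hp^0\|\le Ch^k$, we have $\|E\Pi_hp^0\|\ge ch^2$ for small $h$. For one choice of the sign, $g_1=g\pm\epsilon p^0/(2\|p^0\|_k)$ satisfies $\|E\Pi_hg_1\|\ge c\epsilon h^2$.

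For each $\lambda\in\Sigma$, choose a unit eigenvector $q_\lambda\in Y_h$ with $(q_\lambda,g_1)\ge0$. With $\nu$ from Lemma \ref{poly}, set
\[
q=c_2\epsilon h^k\sum_{\lambda\in\Sigma}\nu(\{\lambda\})^{1/2}q_\lambda .
\]
In each cell, there is a unique product of a fixed nonnegative bump function and a polynomial in $\mathbb Q_k$ that has the same $\mathbb Q_k$ moments as $q$. This defines a smooth $\hat q$ with $\Pi_h\hat q=q$ and, by scaling, $\|\hat q\|_k\le Ch^{-k}\|q\|$. Fix $c_2>0$ so that $\|\hat q\|_k\le\epsilon/2$, and put $p=g_1+\hat q$. By the choice of signs, every $r\in\mathcal R_j$ satisfies
\[
\|r(\tS)p\|^2\ge\|r(\tS)(\Pi_hg_1+q)\|^2\ge\|r(\tS)\Pi_hg_1\|^2+(c_2\epsilon h^k)^2\|r\|_{L^2(\nu)}^2 .
\]
If $r\ge\frac12$ on $[0,C_1h^2]$, the first term gives $\|r(\tS)p\|\ge c\epsilon h^2\ge c\epsilon h^{k-2}j^{-2}$, since $k\ge4$. Otherwise, Lemma \ref{poly} gives $\|r\|_{L^2(\nu)}\ge c(jh)^{-2}$, and we use the second term. This proves \eqref{bpxlow}.

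For the last statement, let $O_n$ be the set of $p\in H^k_*$ such that $\E_{j(h)}(p)>nh^k$ for some $h\le1/n$. By \eqref{bpxlow}, every ball contains a point $p$ with $\E_{j(h)}(p)>2nh^k$ for some such $h$. The operator $\tS$ has finitely many eigenvalues. So, for all $p'$ near $p$, each spectral component of $p'$ is at least half as large in norm as that of $p$, and $\E_{j(h)}(p')\ge\frac12\E_{j(h)}(p)$. Thus $O_n$ contains a dense open set, and $\bigcap_nO_n$ is residual.
\end{proof}

\section{Conclusion}
With the no projection trial space, a preconditioner leaves the discrete solution unchanged, but it can remove the ability of the Uzawa iteration to ignore unstable modes. For the periodic divergence with $\mathbb Q_k$ elements, $k\ge2$, the iteration count that follows from \cite{BJ} is sharp in order over uniform preconditioners. This remains so when the solution is smooth and only discretization accuracy is sought, although one exact step would suffice. For $k=1$ the sharp count is of order $h^{-1}$. The two BPX preconditioners of Section 5 need at least $c/h$ steps in the worst case.

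Our bounds assume a zero initial guess and no use of $A_h$. By Remark \ref{remedy}, the second assumption is necessary. We have not determined whether a cascadic choice of the initial guess avoids the loss for BPX, or whether BPX also requires the logarithmic factor.

\end{document}
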